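\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{listings}
\usepackage[hidelinks]{hyperref}

\renewcommand{\lstlistingname}{Algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}

\title{Output-Polynomial Multiobjective Temporal Shortest Paths with a Fixed Number of Isotonic Nonexpansive Integer Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The single-source multiobjective temporal shortest path problem asks for the nondominated images of the temporal paths from a start node to every node. It is solvable in time polynomial in the input and output size if all objectives are isotonic (appending an arc preserves the order of two values) and monotone (appending an arc never improves a value). Without monotonicity, efficient paths may run through zero-duration cycles exponentially often, and label correcting can take exponential time to find a single image per node.

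We show that monotonicity can be replaced by nonexpansiveness: the values are integers, and appending an arc does not increase the distance between two values. For any fixed number of isotonic nonexpansive objectives, combined with arbitrarily many isotonic monotone ones, we compute all nondominated images and compressed efficient paths in output-polynomial time, provided that there is no improving cycle. The objectives may be given by oracles, and no bound on the path length is needed. As a consequence, the minimal configurations that cover a target in a binary-encoded vector addition system with states of fixed dimension can be computed in output-polynomial time. If arcs may also double a value, then no output-polynomial algorithm exists for two non-monotone objectives unless $\mathsf{P}=\mathsf{PSPACE}$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Negative arc lengths do little harm to the classical shortest path problem. A cycle that shortens a path once shortens it again on every traversal, so either the problem is unbounded or simple paths suffice. Many quantities that accumulate along a path behave differently. Buffer times absorb a delay, but only until the delay is zero. Recuperation recharges a battery, but only until it is full. Under such an objective, a cycle can be useful for a very long time and then stop being useful.

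A general framework for objectives of this kind is the \emph{single-source multiobjective temporal shortest path problem} (SSMTSPP). Here, arcs have start times and traversal times, several objectives are given, and the task is to find the nondominated images of the temporal paths from a start node to every node. Bazgan et al.~\cite{BKTV} solve this problem by label setting when all objectives are \emph{isotonic} and \emph{monotone}. Their algorithm is \emph{output-polynomial}, i.e., its running time is polynomial in the combined size of the input and the output. This is the appropriate notion of efficiency because the output can be exponentially large.

Marica, Thielen, and Wittmann~\cite{MTW} drop monotonicity and show that efficient paths can then be arbitrarily long, even if there is no \emph{improving cycle}, i.e., no cycle that keeps improving an objective forever. Their label correcting algorithms therefore take a maximum path length as part of the input. They identify several cases in which this bound is unnecessary, and they ask for further such cases and for the complexity of detecting improving cycles. Termination alone, however, does not restore what is lost with monotonicity. Label correcting may perform exponentially many iterations and store exponentially many labels on instances with one nondominated image per node (Example~\ref{ex:slow}).

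\smallskip

In this paper, we recover an output-polynomial running time for a broad class of non-monotone objectives. We call an objective \emph{nonexpansive} if its values are integers and appending the same arc to two paths does not increase the distance between their values. Additive costs of either sign, truncated delays and energy deficits, capped rewards, and rounded discounted costs are all isotonic and nonexpansive. So are, in essence, the objectives in both examples by which~\cite{MTW} motivate the bound on the path length. Our main result (Theorem~\ref{thm:main} in Section~\ref{sec:temporal}) is the following.

\begin{quote}
\emph{For every fixed~$d$, the SSMTSPP with $d$~isotonic nonexpansive objectives and any number of isotonic monotone objectives can be solved in output-polynomial time on all instances without an improving cycle.}
\end{quote}

The algorithm only evaluates the effect of single arcs, and it returns each efficient path in a compressed form of polynomial size. If the largest increase that each arc can cause in each nonexpansive objective is known, improving cycles can be detected in polynomial time beforehand (Section~\ref{sec:prelim}). The Lipschitz constant~$1$ in the definition of nonexpansiveness is best possible: with constant~$2$, an output-polynomial algorithm for $d=2$ would imply $\mathsf{P}=\mathsf{PSPACE}$ (Section~\ref{sec:hardness}).

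The main work concerns static graphs (Section~\ref{sec:static}). Already for two nonexpansive objectives, it is $\mathsf{PSPACE}$-hard to decide whether some path attains a given vector of values, since this contains the coverability problem for vector addition systems~\cite{FJ,BFGHM}. We show that the question becomes easy when the nondominated sets of all nodes are small. Instead of propagating labels, we train a perceptron that approximates the indicator function of the attainable vectors. Its small errors add up along exponentially long paths, so it may overlook the effect of a slowly descending cycle. The key step is to show that the perceptron then reveals the position of such a cycle: at a suitable scale in each objective, the whole cycle lies close to thresholds that the perceptron already uses. A linear program on a small grid around these thresholds yields a new training example.

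The result also has a consequence for vector addition systems with states. In fixed dimension and with binary encoding, the basis computed by the backward coverability algorithm can be obtained in time polynomial in the input size and the size of the basis (Corollary~\ref{cor:vass}).

\subsection{Related work}

For nonnegative additive objectives on static graphs, label setting is output-polynomial in the single-source setting~\cite{Martins,MDA}. It matters that all nodes are counted in the output, as no output-polynomial algorithm for a single destination exists unless $\mathsf{P}=\mathsf{NP}$~\cite{BEMM}. Multiobjective label correcting goes back to Corley and Moon~\cite{CM}. For temporal graphs, the closest works are~\cite{BKTV} and~\cite{MTW}, and the outer loop of our algorithm is the lexicographic label setting scheme of~\cite{Martins,BKTV}. Brunelli et al.~\cite{BCV} combine the arrival time with one further isotonic objective. A single truncated energy objective can be handled in polynomial time~\cite{BFLMS,DKTZ}.

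Updates of the form $a\mapsto\max\{a+c,0\}$ describe the runs of a vector addition system with states in reverse; see Baumann et al.~\cite{BMMZ}. Under this correspondence, label correcting is the backward coverability algorithm. Following Rackoff~\cite{Rackoff} and K\"unnemann et al.~\cite{KMSSW}, Schmitz and Sch\"utze~\cite{SS} bound its running time in dimension~$d$ by $n^{2^{O(d)}}$, where~$n$ is the \emph{unary} input size. In fixed dimension, this is pseudo-polynomial. We are not aware of an earlier output-polynomial algorithm for binary encoding in any dimension $d\geq2$.

Several of our tools are classical. Pumping one coordinate and then ignoring it is due to Karp and Miller~\cite{KM}, and induction on the dimension to Rackoff~\cite{Rackoff}. Kosaraju and Sullivan~\cite{KS} combine cycles by linear programming, and the way we interleave cycles is an elementary relative of the Steinitz lemma. Minimal elements are computed from membership queries in~\cite{VJ,Ehlers}. The perceptron analysis is that of the relaxation method~\cite{Agmon,MS}. Learning invariants from implications was proposed by Garg et al.~\cite{ICE}, and Feldman et al.~\cite{FSSW} prove complexity bounds for learning Boolean invariants. Our main new ingredient is the localization of cycles in Proposition~\ref{prop:key}.

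\section{Preliminaries}\label{sec:prelim}

We follow the terminology of~\cite{MTW} and write $[k]\coloneqq\{1,\dots,k\}$. Inequalities and maxima of vectors are taken componentwise, and $e_j$ is the $j$th unit vector.

\begin{definition}
A \emph{temporal graph} $G=(V,R)$ has $n$~nodes and $m$~arcs. Each arc~$r$ leads from a node~$\alpha(r)$ to a node~$\omega(r)$ and has a \emph{start time} $\tau(r)\in\Q_{\geq0}$ and a \emph{traversal time} $\lambda(r)\in\Q_{\geq0}$. A \emph{(temporal) path} consists of a start node and $k\geq0$ consecutive arcs $r_1,\dots,r_k$ with $\tau(r_i)+\lambda(r_i)\leq\tau(r_{i+1})$ for all $i<k$. A \emph{cycle} is a path with $k\geq1$ that ends at its start node. It has \emph{zero duration} if $\tau(r_k)+\lambda(r_k)=\tau(r_1)$.
\end{definition}

Loops and parallel arcs are allowed. In all graphs considered, paths and cycles may repeat nodes and arcs. We write $|P|$ for the number of arcs of~$P$, $(P,P')$ for a concatenation, and $C^h$ for $h$~traversals of a cycle~$C$. A zero-duration cycle~$C$ is \emph{reachable} if $(P,C)$ is a temporal path for some path~$P$ from the given start node~$s$.

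\begin{definition}
An \emph{objective} consists of a totally ordered set~$M$, an initial value $a^0\in M$, and an \emph{update} $\varphi_r\colon M\to M$ for each arc~$r$. The \emph{value} of a path with arcs $r_1,\dots,r_k$ is $\varphi_{r_k}(\cdots\varphi_{r_1}(a^0)\cdots)$, and smaller values are better. The objective is
\begin{itemize}
\item \emph{isotonic} if $a\leq a'$ implies $\varphi_r(a)\leq\varphi_r(a')$ for all~$r$,
\item \emph{monotone} if $a\leq\varphi_r(a)$ for all~$a$ and~$r$,
\item \emph{nonexpansive} if $M=\Z$ and $|\varphi_r(a)-\varphi_r(a')|\leq|a-a'|$ for all $a$, $a'$, and~$r$.
\end{itemize}
\end{definition}

The objectives of~\cite{BKTV,MTW} are obtained by setting $\varphi_r(a)\coloneqq a\oplus f(r)$ and reversing the order in the case of maximization. We do not need~$\oplus$ to be associative. The \emph{earliest arrival time objective} has $a^0=0$ and $\varphi_r(a)=\max\{a,\tau(r)+\lambda(r)\}$, and it is isotonic and monotone.

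An objective on~$\Z$ is isotonic and nonexpansive exactly if $\varphi_r(a+1)-\varphi_r(a)\in\{0,1\}$ for all~$a$ and~$r$. Such updates are closed under composition, minimum, and maximum. They include
\[
a+c,\qquad \max\{a+c,b\},\qquad \min\{a+c,b\},\qquad \lceil\rho a\rceil+c\quad(0\leq\rho\leq1)
\]
for $b,c\in\Z$, and different arcs may use different types. If only the first three types occur, rational data can be scaled to integers. The two examples in~\cite[Section~2.1]{MTW} use the updates $\max\{a-1,b\}$ and $\min\{a,b\}$, where the initial value~$+\infty$ of the latter can be replaced by a large integer.

\begin{definition}
The \emph{image} of a path is the vector of its values in the given objectives. A vector~$y$ \emph{weakly dominates}~$y'$ if $y\leq y'$, and it \emph{dominates}~$y'$ if also $y\neq y'$. An $s$-$v$-path is \emph{efficient}, and its image \emph{nondominated}, if no image of an $s$-$v$-path dominates this image. A zero-duration cycle~$C$ is \emph{improving} in an objective if there is a temporal path $(P,C)$ from~$s$ such that, for every~$h$, some path $(P,C^{h'})$ with $h'>h$ has a strictly smaller value than $(P,C^h)$.
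\end{definition}

\subsection{Problem Definition and Structural Results}

We study the following case of the SSMTSPP as defined in~\cite{MTW}.

\begin{definition}[$d$-nonexpansive SSMTSPP]\mbox{}\\
\textbf{Instance}: A temporal graph $G=(V,R)$, a node $s\in V$, and $q+d$ isotonic objectives. The first~$q$ are monotone, starting with the earliest arrival time objective, and the last~$d$ are nonexpansive.\\
\textbf{Task}: Report that an improving cycle exists, or list, for every $v\in V$, the nondominated images of $s$-$v$-paths with one efficient path each.
\end{definition}

The number~$d$ is fixed, while~$q$ is part of the input. Evaluating an update or comparing two values of a monotone objective counts as one step. All numbers are encoded in binary. The \emph{input size} includes~$q$ and, for each nonexpansive objective, the encoding lengths of~$a^0$ and of all $\varphi_r(0)$. Note that $|\varphi_r(a)|\leq|\varphi_r(0)|+|a|$. The \emph{output size} is the number of nondominated images, summed over all nodes, plus the total encoding length of their last~$d$ entries.

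Paths are not counted in the output size, and they can be too long to be written out. A \emph{compressed path} is an expression $(P_0,C_1^{h_1},P_1,\dots,C_k^{h_k},P_k)$ with $k\leq d$, explicitly listed paths~$P_i$ and cycles~$C_i$, and binary exponents~$h_i$. In Section~\ref{sec:temporal}, it may be preceded by a pointer to a path returned earlier.

\begin{example}\label{ex:slow}
Let $V=\{s=v_0,v_1,\dots,v_k\}$, let all start and traversal times be zero, and consider two nonexpansive objectives with initial values~$0$. For $i\in[k]$, two arcs lead from~$v_{i-1}$ to~$v_i$ and add $(2^i,0)$ and $(0,2^i)$, respectively. A loop at~$v_k$ applies $a\mapsto\max\{a-1,0\}$ in both objectives, and arcs from~$v_k$ to all other nodes change nothing. The zero vector is the only nondominated image at every node. Nevertheless, the label correcting algorithms of~\cite{MTW} hold $2^k$~labels at~$v_k$ after $k$~iterations, and they need more than $2^k$~iterations to reach the zero vector there.
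\end{example}

For an isotonic nonexpansive objective, the function $a\mapsto\varphi_r(a)-a$ is nonincreasing. We call $c(r)\coloneqq\sup_a(\varphi_r(a)-a)\in\Z\cup\{+\infty\}$ the \emph{maximum increment} of~$r$. It can be read off directly for each of the updates listed above.

\begin{proposition}\label{prop:improving}
For an isotonic nonexpansive objective, the following are equivalent:
\begin{enumerate}
\item[(i)] some cycle is improving in this objective,
\item[(ii)] the values of the paths from~$s$ are not bounded from below,
\item[(iii)] the maximum increments have a negative sum on some reachable zero-duration cycle.
\end{enumerate}
Given the maximum increments, these conditions can be tested in polynomial time.
\end{proposition}

\begin{proof}
Every traversal of a cycle as in~(iii) decreases the value, so (iii) implies~(i). Since values are integers, (i) implies~(ii).

Suppose that (iii) fails. Choose $b\leq a^0$ so small that the numbers $\hat c(r)\coloneqq\varphi_r(b)-b$ have a nonnegative sum on each of the finitely many reachable zero-duration cycles with at most $m$~arcs. We have $\varphi_r(a)\geq\min\{a,b\}+\hat c(r)$, by isotonicity for $a\geq b$ and by nonexpansiveness for $a<b$. By induction, the value of a path from~$s$ is at least~$b$ plus the smallest $\hat c$-sum of a possibly empty suffix. A suffix with more than $m$~arcs repeats an arc among its first $m+1$ arcs, so it contains a reachable zero-duration cycle with at most $m$~arcs. Deleting this cycle leaves a temporal path and does not increase the sum. Hence, all values are at least $b-m\max_r|\hat c(r)|$, and (ii) fails.

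To test~(iii), compute the earliest arrival time at every node. For every start time~$t$, search for a negative cycle among the arcs~$r$ with $\tau(r)=t$, $\lambda(r)=0$, and $c(r)<\infty$ whose start node can be reached by time~$t$.
\end{proof}

\begin{proposition}\label{prop:finite}
If an instance of the $d$-nonexpansive SSMTSPP has no improving cycle, then it has finitely many nondominated images, and every $s$-$v$-path is weakly dominated by an efficient $s$-$v$-path.
\end{proposition}

\begin{proof}
Consider an infinite sequence of $s$-$v$-paths. By Proposition~\ref{prop:improving}, the last~$d$ objectives are bounded from below, so all of them are nondecreasing along some infinite subsequence. By Higman's lemma~\cite{Higman}, this subsequence contains a path~$P$ whose arcs occur in the same order, not necessarily consecutively, in a later path~$P'$. Inserting arcs into an arc sequence cannot decrease an isotonic monotone objective, so~$P$ weakly dominates~$P'$. Thus, the images contain neither an infinite antichain nor an infinite strictly decreasing sequence.
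\end{proof}

\section{Nonexpansive Objectives on Static Graphs}\label{sec:static}

In this section, we consider a directed graph $H=(V,A)$ without times and with $d$~isotonic nonexpansive objectives. A \emph{label} is a node together with a vector in~$\Z^d$. Arithmetic on labels refers to their vectors, and only labels of the same node are comparable. An arc~$r$ defines a map~$F_r$ from the labels of its start node to the labels of its end node, and a path~$P$ defines the composition~$F_P$. Whenever we write $F_r(x)$, the arc~$r$ is understood to start at the node of~$x$. Our assumptions say that
\begin{equation}\label{eq:basic}
F_r(x)\leq F_r(x+\Delta)\leq F_r(x)+\Delta\qquad\text{for all }\Delta\in\N^d.
\end{equation}

Let~$\sigma$ be the label consisting of the start node and the initial values. A label~$z$ is \emph{attainable} if $F_P(\sigma)\leq z$ for some path~$P$. Let~$U$ be the set of attainable labels and~$B$ the set of its minimal elements, which are the nondominated images. Throughout this section, we assume that the vectors $F_P(\sigma)$ are bounded from below. By Dickson's lemma, $B$ is then finite and every label in~$U$ is weakly dominated by a label in~$B$.

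We compute~$B$ by induction on~$d$, so let $d\geq1$. Call a label~$z$ \emph{plausible} if, for every $j\in[d]$, the label $z+he_j$ is attainable for some $h\in\N$. Attainable labels are plausible. The condition for~$j$ says that~$z$ becomes attainable when objective~$j$ is deleted. Plausibility is therefore easy to test once the $d$~instances with one objective deleted have been solved. Until the proof of Theorem~\ref{thm:static}, we count such a test as one step.

\subsection{Certificates}

We first show that~$B$ can be recognized once it has been found.

\begin{definition}
For a finite set~$S$ of labels, let $\Gamma(S)$ be the graph on~$S$ with an arc from~$y$ to~$y'$ for each $r\in A$ with $F_r(y)\leq y'$. This arc is \emph{$j$-slack} if even $F_r(y+e_j)\leq y'$. A label in~$S$ is a \emph{root} if it equals~$\sigma$ or if it is the end of an arc that is $j$-slack for some~$j$ and lies on a cycle of~$\Gamma(S)$. The set~$S$ is a \emph{certificate} if
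\begin{enumerate}
\item[(a)] $\sigma$ and all labels $F_r(y)$ with $y\in S$ are weakly dominated by labels in~$S$,
\item[(b)] all labels in~$S$ are plausible, and
\item[(c)] all labels in~$S$ can be reached from roots in~$\Gamma(S)$.
\end{enumerate}
\end{definition}

These conditions can be checked in polynomial time.

\begin{proposition}\label{prop:certificate}
The set~$B$ is a certificate. Conversely, $B$ is the set of minimal elements of every certificate.
\end{proposition}

\begin{proof}
Clearly, $B$ satisfies (a) and~(b). Each $y\in B$ equals $F_P(\sigma)$ for some path~$P$, and we let $\ell(y)$ be the least possible~$|P|$. For $y\neq\sigma$, let~$r$ be the last arc of such a shortest path, let~$x$ be the label reached before~$r$, and choose $y'\in B$ with $y'\leq x$. Then~$r$ gives an arc from~$y'$ to~$y$ in~$\Gamma(B)$. If $y'=x$, then $\ell(y')<\ell(y)$. Otherwise, $y'+e_j\leq x$ for some~$j$, and the arc is $j$-slack. Following the chosen arcs backwards from any label, we arrive at~$\sigma$ or enter a cycle. As~$\ell$ cannot decrease all the way around a cycle, such a cycle contains a slack arc and, hence, a root. This proves~(c).

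Now let~$S$ be a certificate. By~(a) and isotonicity, every attainable label is weakly dominated by a label in~$S$. It remains to show $S\subseteq U$, and by~(c) it suffices to treat a root $y\neq\sigma$. Take a cycle of~$\Gamma(S)$ that ends at~$y$ with a $j$-slack arc, and let~$C$ be the underlying cycle of~$H$. Applying~\eqref{eq:basic} to each arc gives $F_C(y+he_j)\leq y+(h-1)e_j$ for all $h\geq1$, and therefore
\begin{equation}\label{eq:pump}
F_{C^h}(y+he_j)\leq y\qquad\text{for all }h\in\N.
\end{equation}
By~(b), the label $y+he_j$ is attainable for some~$h$. Hence, so is~$y$.
\end{proof}

\subsection{Descending Cycles on a Grid}

From now on, $N\geq1$ is an integer that serves as a guess for the output size, and $D\coloneqq(d+1)N+1$. We describe how to find attainable labels near a given finite set $\Theta\subseteq\Z$ of \emph{thresholds}. This works whether or not the guess is correct.

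\begin{definition}
A \emph{scale} is a vector $\kappa\in\{0,\dots,N\}^d$. Let $|\kappa|\coloneqq\sum_j\kappa_j$ and define $\delta^\kappa\in\N^d$ by $\delta^\kappa_j\coloneqq2^{\kappa_j}-1$. The vertices of the \emph{grid graph} $\Lambda(\Theta,\kappa)$ are the labels~$g$ such that, for all $j\in[d]$, the entry~$g_j$ is a multiple of~$2^{\kappa_j}$ at distance at most $2D\cdot2^{\kappa_j}$ from some threshold. For each $r\in A$ with $F_r(g)\leq g'+\delta^\kappa$, there is an arc from~$g$ to~$g'$ of \emph{weight} $F_r(g)-g\in\Z^d$.

A vertex~$g$ is \emph{descending} if some convex combination~$u$ of the weights of cycles that start at~$g$ and have at most $N$~arcs satisfies $u\leq0$ and $u\neq0$. Let $Z(\Theta)$ be the set of all plausible labels of the form $g+(D-1)\delta^\kappa$, where~$\kappa$ is a scale and~$g$ is descending in $\Lambda(\Theta,\kappa)$.
\end{definition}

The vertices of a grid graph are rounded, but the weights are exact. This allows us to detect an arbitrarily slow descent on a coarse grid.

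\begin{proposition}\label{prop:grid}
All labels in $Z(\Theta)$ are attainable. The set $Z(\Theta)$ can be computed in time polynomial in the input size, $N$, and the encoding length of~$\Theta$.
\end{proposition}

\begin{proof}
Let $z=g+(D-1)\delta\in Z(\Theta)$ with $\delta=\delta^\kappa$. By Carath\'eodory's theorem for cones and after clearing denominators, there are $k\leq d$ cycles $C_1,\dots,C_k$ at~$g$ with at most $N$~arcs each and weights $u^1,\dots,u^k$, and positive integers $\nu_1,\dots,\nu_k$, such that $u\coloneqq\sum_i\nu_iu^i$ satisfies $u\leq0$ and $u\neq0$.

For an arc of weight~$a$ from~$g'$ to~$g''$, the vectors satisfy $g'+a\leq g''+\delta$. Thus, for a path of weight~$a$ from~$g'$ to~$g$ with at most $N$~arcs,
\begin{equation}\label{eq:short}
g'+a\leq g+N\delta.
\end{equation}
In particular, $u^i\leq N\delta$ for all~$i$.

Take $\nu_i$~copies of each~$C_i$ and mark them with the numbers $0,1/\nu_i,\dots,(\nu_i-1)/\nu_i$. Concatenate all copies in order of nonincreasing marks to obtain a cycle~$C$ of weight~$u$. Consider a copy with mark~$t$, and let~$\nu_i'$ be the number of copies of~$C_i$ that come after it. These include all copies with a mark below~$t$ and none with a mark above~$t$, so $0\leq\nu_i'-t\nu_i\leq1$. The total weight of the later copies is therefore
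\begin{equation}\label{eq:later}
tu+\sum_i(\nu_i'-t\nu_i)u^i\leq dN\delta.
\end{equation}

Let $g^0,\dots,g^\ell$ be the vertices of~$C$ and $a^1,\dots,a^\ell$ the weights of its arcs. If~$r$ underlies the $i$th arc, then \eqref{eq:basic} yields $F_r(x)\leq F_r(\max\{x,g^{i-1}\})\leq\max\{x,g^{i-1}\}+a^i$ for all~$x$. Identifying~$C$ with the underlying cycle of~$H$, we obtain
\[
F_C(x)\leq\max\Bigl\{x+u,\ \max_{i\in[\ell]}\bigl(g^{i-1}+a^i+\dots+a^\ell\bigr)\Bigr\}\leq\max\{x+u,z\}.
\]
The second inequality follows by adding~\eqref{eq:short} for the remainder of the current copy and~\eqref{eq:later} for the later copies, since $D-1=N+dN$. As $u\leq0$, it follows that $F_{C^h}(x)\leq\max\{x+hu,z\}$ for all~$h$. Choose~$j$ with $u_j\leq-1$. Since~$z$ is plausible, $z+he_j$ is attainable for some~$h$, and $F_{C^h}(z+he_j)\leq z$. Hence, $z$ is attainable.

There are $(N+1)^d$ scales, and each grid graph has at most $|V|((4D+1)|\Theta|)^d$ vertices. To test a vertex~$g$, unroll the grid graph into $N+1$ layers and join consecutive copies of~$g$ by additional arcs of weight zero. The unit flows from the first to the last copy of~$g$ are the convex combinations of paths between these copies. Thus, $g$ is descending if and only if such a flow has a total weight $u\leq0$ with $\sum_ju_j<0$. This is decided by a linear program of polynomial size.
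\end{proof}

\subsection{Testing Attainability}

Call~$N$ \emph{sufficient} if $|B|\leq N$ and all entries of labels in~$B$ have absolute value less than~$2^N$. Let~$L$ be the least integer with $2^L>(D+1)2^N$, and set
\[
X\coloneqq\{-2^L,\dots,2^L-1\},\quad \Omega\coloneqq V\times X^d,\quad \eps\coloneqq2(L+1)^d,\quad T\coloneqq(3dN^2+2N+4)\eps.
\]
A \emph{dyadic interval} is a set $\{i2^k,\dots,(i+1)2^k-1\}\subseteq X$ with $i\in\Z$ and $0\leq k\leq L$. A \emph{box} is a set $\{v\}\times I_1\times\dots\times I_d$ with $v\in V$ and dyadic intervals~$I_j$, its \emph{sides}. For $x\in\Omega$, let $\chi(x)$ be the $0/1$-vector, indexed by the boxes, that indicates which boxes contain~$x$. It has exactly $(L+1)^d=\eps/2$ nonzero entries.

An integer vector~$w$ indexed by the boxes assigns the \emph{score} $\pi(x)\coloneqq\langle w,\chi(x)\rangle$ to each $x\in\Omega$. We store only the nonzero entries of~$w$. Let $\Theta(w)$ consist of~$0$ and of the numbers $\min I$ and $\max I+1$ for all sides~$I$ of boxes with a nonzero entry in~$w$. For labels $x,y$, write $x\to y$ if $x\leq y$ or $F_r(x)\leq y$ for some arc~$r$.

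\begin{definition}
The vector~$w$ is \emph{stable} if
\begin{enumerate}
\item[(S1)] $\pi(y)\geq\pi(x)-\eps$ for all $x,y\in\Omega$ with $x\to y$, and
\item[(S2)] $\pi(z)\geq T-\eps$ for all $z\in\Omega$ with $z=\sigma$ or $z\in Z(\Theta(w))$.
\end{enumerate}
\end{definition}

Condition~(S1) permits the score to fall from~$T$ to zero within $O(dN^2)$ arcs, whereas attaining a label may take exponentially many. The following proposition shows that (S2) makes up for this.

\begin{proposition}\label{prop:key}
If~$N$ is sufficient and~$w$ is stable, then every attainable label in~$\Omega$ has score at least~$2\eps$.
\end{proposition}

\begin{proof}
An attainable label is weakly dominated by a label in~$B$. By Proposition~\ref{prop:certificate}, the latter can be reached in~$\Gamma(B)$ from a root~$y^0$ by at most $N-1$ arcs. In view of~(S1), it suffices to show that $\pi(y^0)\geq(N+2)\eps$. For $y^0=\sigma$, this follows from~(S2).

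Otherwise, $\Gamma(B)$ contains a cycle $y^0,y^1,\dots,y^k=y^0$ with $k\leq N$ whose last arc is $j$-slack for some~$j$. Let $r_1,\dots,r_k$ be the underlying arcs and put $x^i\coloneqq y^i+e_j$. Then
\begin{equation}\label{eq:cycle}
F_{r_i}(x^{i-1})\leq x^i\quad\text{for all }i\in[k],\qquad F_{r_k}(x^{k-1})\leq x^k-e_j=y^0.
\end{equation}
All entries of the labels~$x^i$ lie in $(-2^N,2^N]$, so $x^i+D\delta^\kappa\in\Omega$ for every scale~$\kappa$. By \eqref{eq:basic} and~\eqref{eq:cycle}, we have $x^{i-1}+D\delta^\kappa\to x^i+D\delta^\kappa$ for all $i\in[k]$. Applying~(S1) along the cycle from~$x^0$ to~$x^i$ and from~$x^i$ on to~$x^k=x^0$ gives
\begin{equation}\label{eq:flat}
\bigl|\pi(x^i+D\delta^\kappa)-\pi(x^0+D\delta^\kappa)\bigr|\leq N\eps\qquad\text{for all $i$ and all scales $\kappa$}.
\end{equation}

\emph{Choice of the scale.} Fix a scale~$\kappa$ that minimizes
\begin{equation}\label{eq:potential}
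\pi(x^0+D\delta^\kappa)-3N\eps|\kappa|,
\end{equation}
and write $\delta\coloneqq\delta^\kappa$. Obtain~$g^i$ from~$x^i$ by rounding the $l$th entry up to a multiple of~$2^{\kappa_l}$ for each $l\in[d]$. Then $x^i\leq g^i\leq x^i+\delta$ and $g^k=g^0$.

\emph{Every~$g^i$ is a vertex of $\Lambda(\Theta(w),\kappa)$.} Let $l\in[d]$. If $\kappa_l=N$, then $g^i_l\in\{0,2^N\}$ is close enough to the threshold~$0$. Otherwise, $\kappa'\coloneqq\kappa+e_l$ is a scale, and the choice of~$\kappa$ gives $\pi(x^0+D\delta^{\kappa'})\geq\pi(x^0+D\delta)+3N\eps$. By~\eqref{eq:flat}, this implies $\pi(x^i+D\delta^{\kappa'})>\pi(x^i+D\delta)$. Hence, some box with a nonzero entry in~$w$ contains exactly one of these two labels. As they differ only in entry~$l$, there is a threshold $\theta\in\Theta(w)$ with
\[
x^i_l+D(2^{\kappa_l}-1)<\theta\leq x^i_l+D(2^{\kappa_l+1}-1).
\]
It follows that $0<\theta-g^i_l\leq2D\cdot2^{\kappa_l}$, as required.

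\emph{The vertex~$g^0$ is descending.} By \eqref{eq:basic} and~\eqref{eq:cycle}, we have $F_{r_i}(g^{i-1})\leq x^i+\delta\leq g^i+\delta$. Thus, $g^0,\dots,g^k$ is a cycle of the grid graph with at most $N$~arcs. By the same two inequalities, its weight is
\[
\sum_{i=1}^k\bigl(F_{r_i}(g^{i-1})-g^{i-1}\bigr)\leq\sum_{i=1}^k\bigl(F_{r_i}(x^{i-1})-x^{i-1}\bigr)\leq-e_j.
\]

\emph{Conclusion.} The label $z\coloneqq g^0+(D-1)\delta$ satisfies $y^0\leq z\leq x^0+D\delta$. Hence, it is plausible and lies in $\Omega\cap Z(\Theta(w))$. Conditions (S2) and~(S1) yield $\pi(x^0+D\delta)\geq T-2\eps$. Comparing~$\kappa$ with the zero scale in~\eqref{eq:potential}, we obtain
\[
\pi(x^0)\geq\pi(x^0+D\delta)-3N\eps|\kappa|\geq T-2\eps-3dN^2\eps=(2N+2)\eps.
\]
Finally, $x^0\to\dots\to x^{k-1}\to y^0$ by~\eqref{eq:cycle}, so $\pi(y^0)\geq\pi(x^0)-N\eps\geq(N+2)\eps$.
\end{proof}

Algorithm~\ref{alg:test} searches for a stable vector that gives a low score to a query label~$z^*$.

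\begin{lstlisting}[caption={Attainability Test},label={alg:test}]
INPUT:  guess $N$, label $z^*\in\Omega$
OUTPUT: whether $z^*$ is attainable (correct if $N$ is sufficient)
1. $w\coloneqq0$
2. repeat $T^2(2(L+1)N)^d+1$ times
3.    if $\pi(z^*)>\eps$ then $w\coloneqq w-\chi(z^*)$
4.    else if some pair $x\to y$ violates (S1) then $w\coloneqq w+\chi(y)-\chi(x)$
5.    else if some label $z$ violates (S2) then $w\coloneqq w+\chi(z)$
6.    else return NO
7. return YES
\end{lstlisting}

\begin{proposition}\label{prop:test}
For every~$N$, Algorithm~\ref{alg:test} runs in time polynomial in the input size and~$N$. If~$N$ is sufficient, it returns YES if and only if~$z^*$ is attainable.
\end{proposition}

\begin{proof}
Since~$d$ is fixed, $L=O(N)$ and the number of iterations is polynomial. Each iteration changes at most~$\eps$ entries of~$w$, so $\Theta(w)$ has polynomial size. The thresholds cut~$X$ into intervals, and the products of these intervals cut~$\Omega$ into polynomially many cells on which~$\pi$ is constant. If $x\to y$ holds, it still holds when~$x$ is replaced by the least label of its cell and~$y$ by the greatest label of its cell. Hence, line~4 only has to examine one pair of labels for each pair of cells. Line~5 takes polynomial time by Proposition~\ref{prop:grid}.

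Let~$N$ be sufficient. If line~6 is reached, then~$w$ is stable and $\pi(z^*)\leq\eps$, so~$z^*$ is not attainable by Proposition~\ref{prop:key}.

Conversely, suppose that $z^*\notin U$. If a node has $N_v$~labels in~$B$, then cutting at their entries partitions the attainable labels of this node in~$\Omega$ into at most $N_v^d$ products of intervals. Every interval in~$X$ is a disjoint union of at most $2(L+1)$ dyadic intervals. Thus, $U\cap\Omega$ is a disjoint union of at most $(2(L+1)N)^d$ boxes. Let~$w^*$ have entry~$T$ on these boxes and~$0$ elsewhere. Then $\|w^*\|^2\leq T^2(2(L+1)N)^d$ in the Euclidean norm, and $\langle w^*,\chi(x)\rangle$ equals~$T$ for $x\in U$ and~$0$ for $x\notin U$.

Let~$c$ be the vector added to~$w$ in one of lines 3--5. Then $\|c\|^2\leq\eps$, and we claim that $\langle w^*-w,c\rangle>\eps$. In line~3, we have $\langle w^*,c\rangle=0$ and $\langle w,c\rangle<-\eps$. In line~4, we have $\langle w^*,c\rangle\geq0$ because $x\in U$ implies $y\in U$, and $\langle w,c\rangle<-\eps$. In line~5, we have $\langle w^*,c\rangle=T$ by Proposition~\ref{prop:grid}, and $\langle w,c\rangle<T-\eps$. Consequently,
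\[
\|w^*-(w+c)\|^2=\|w^*-w\|^2-2\langle w^*-w,c\rangle+\|c\|^2\leq\|w^*-w\|^2-\eps.
\]
At most $\|w^*\|^2$ iterations can therefore change~$w$, and the algorithm returns NO.
\end{proof}

\subsection{Computing All Nondominated Images}

The test may give wrong answers if the guess~$N$ is too small. Certificates protect against this.

\begin{theorem}\label{thm:static}
Fix~$d$. Given a directed graph with a start node and $d$~isotonic nonexpansive objectives whose values on the paths from the start node are bounded from below, the set~$B$ and a compressed path for each of its labels can be computed in time polynomial in the input size and the encoding length of~$B$.
\end{theorem}

\begin{proof}
For $d=0$, a graph search suffices. For $d\geq1$, we first solve the $d$~instances with one objective deleted. Their minimal labels are projections of labels in~$B$, so this takes polynomial time by induction. Afterwards, plausibility can be tested in polynomial time.

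For $N=1,2,4,\dots$, we build a set~$S$ as follows, starting from $S=\emptyset$. A \emph{candidate} is a label~$x$ with entries in $[-2^N,2^N]$ that is not weakly dominated by a label in~$S$ and satisfies
\[
x_j\in\{2^N\}\cup\{y_j-1:y\in S\}\qquad\text{for all }j\in[d].
\]
There are at most $|V|(|S|+1)^d$ candidates. While $|S|<N$ and Algorithm~\ref{alg:test} accepts some candidate, we lower the entries of this candidate one after the other by binary search, as far as the test accepts and not below~$-2^N$, and add the result to~$S$. If the final set~$S$ is a certificate, we return its minimal elements. Otherwise, we double~$N$. Each round takes polynomial time, and any set returned equals~$B$ by Proposition~\ref{prop:certificate}.

Suppose that~$N$ is sufficient. Then all tests are correct, so each label added to~$S$ is a new element of~$B$. If some $b\in B$ is not yet in~$S$, round each entry of~$b$ up to the nearest value permitted for candidates, and call the result~$x$. Every $y\in S$ at the same node has an entry with $b_j\leq y_j-1$, and then $x_j\leq y_j-1$. Thus, $x$ is an attainable candidate, and the construction continues. It ends with $S=B$, which is a certificate. Hence, we stop at the latest at the first sufficient power of two.

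It remains to construct the paths. By following~$\Gamma(B)$, each label in~$B$ is obtained from a root by fewer than $|B|$~arcs. The root~$\sigma$ needs no arcs. For any other root~$y$, choose~$j$ and a cycle~$C$ with at most $|B|$~arcs as in~\eqref{eq:pump}. The instance without objective~$j$ provides a compressed path~$P$ with at most $d-1$ powers such that $F_P(\sigma)$ is at most~$y$ in all entries other than~$j$. Let~$W$ be the largest absolute value of an initial value or of a number $\varphi_r(0)$. As $\varphi_r(a)\leq\max\{a,0\}+W$, we have $F_P(\sigma)\leq y+he_j$ for $h\coloneqq(|P|+1)W+|y_j|$. By~\eqref{eq:pump} and the minimality of~$y$, the path $(P,C^h)$ has image~$y$. The encoding length of~$h$ is polynomial by induction.
\end{proof}

A $d$-dimensional \emph{vector addition system with states} (VASS) is a directed graph whose arcs~$r$ carry vectors $c^r\in\Z^d$. A \emph{configuration} is a node with a vector $x\in\N^d$. An arc~$r$ leaving this node can be taken if $x+c^r\geq0$, and it replaces~$x$ by $x+c^r$. A configuration \emph{covers} a target configuration~$\sigma$ if a configuration $y\geq\sigma$ can be reached from it.

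\begin{corollary}\label{cor:vass}
Fix~$d$. Given a $d$-dimensional VASS and a target, both encoded in binary, the set of all minimal configurations that cover the target can be computed in time polynomial in the input size and the encoding length of this set.
\end{corollary}

\begin{proof}
Reverse every arc~$r$, give it the update $F_r(x)\coloneqq\max\{x-c^r,0\}$, and start from the target. For $x\geq0$, the least configuration from which the original arc leads to a configuration at least~$x$ is $F_r(x)$. By induction on the length of a path, the attainable labels are exactly the configurations that cover the target. Theorem~\ref{thm:static} applies since all values are nonnegative.
\end{proof}

\section{The SSMTSPP with Monotone and Nonexpansive Objectives}\label{sec:temporal}

We now add the times and the monotone objectives. Write the image of a temporal path~$P$ as $(\mu(P),x(P))$, where the \emph{monotone part}~$\mu(P)$ contains the first~$q$ values and $x(P)\in\Z^d$ the remaining ones. A \emph{temporal label} is a triple $(v,\mu,x)$ of a node and such an image, and dominance is again defined within a node. The \emph{initial label} belongs to the path at~$s$ without arcs. A temporal label can be \emph{extended} by each arc~$r$ with $\alpha(r)=v$ and $\mu_1\leq\tau(r)$.

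Algorithm~\ref{alg:main} processes the monotone parts in lexicographic order and solves one static instance for each of them. The start node of this instance is a new node~$s^*$ with initial values~$0$.

\begin{lstlisting}[caption={Algorithm for the $d$-Nonexpansive SSMTSPP},label={alg:main}]
INPUT:  instance of the $d$-nonexpansive SSMTSPP without improving cycles
OUTPUT: one temporal label for each nondominated image at each node
1. $\cL\coloneqq\emptyset$
2. loop
3.    let $Q$ contain the initial label and all extensions of labels in $\cL$
      by one arc, except those weakly dominated by a label in $\cL$
4.    if $Q=\emptyset$ then return $\cL$
5.    let $\mu$ be the lexicographically smallest monotone part in $Q$
6.    let $H_\mu$ be the static graph on $V\cup\{s^*\}$ that contains
      - each $r\in R$ with $\mu_1\leq\tau(r)$ whose updates leave $\mu$ unchanged
      - an arc from $s^*$ to $v$ with constant update $x'$
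        for each $(v,\mu',x')\in\cL\cup Q$ with $\mu'\leq\mu$
7.    compute the set $B$ for $H_\mu$ and the $d$ nonexpansive objectives
8.    add to $\cL$ all labels $(v,\mu,x)$ with $(v,x)\in B$ and $v\neq s^*$
      that are not weakly dominated by a label in $\cL$
\end{lstlisting}

\begin{proposition}\label{prop:reduction}
Suppose that all labels in~$\cL$ belong to temporal paths from~$s$ when line~6 is executed. Then the following hold.
\begin{enumerate}
\item[(i)] If a temporal path~$P$ from~$s$ with $\mu(P)\leq\mu$ is not weakly dominated by a label in~$\cL$, then $\mu(P)=\mu$.
\item[(ii)] For $v\in V$, a label $(v,x)$ is attainable in~$H_\mu$ if and only if some temporal $s$-$v$-path~$P$ satisfies $\mu(P)\leq\mu$ and $x(P)\leq x$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let~$P$ be as in~(i), and let~$P'$ be its shortest prefix that is not weakly dominated by a label in~$\cL$. By isotonicity, $P'$ is weakly dominated by a label~$l$ that is the initial label or an extension of a label in~$\cL$. No label in~$\cL$ weakly dominates~$l$, so $l\in Q$. The monotone part~$\mu'$ of~$l$ satisfies $\mu'\leq\mu(P')\leq\mu(P)\leq\mu$. By the choice of~$\mu$ in line~5, equality holds throughout, which proves~(i).

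By monotonicity, all prefixes from~$P'$ to~$P$ then have monotone part~$\mu$. Hence, all arcs of~$P$ after~$P'$ belong to~$H_\mu$. Together with the arc for~$l$, they show that $x(P)$ is attainable at the end node of~$P$. If instead a path~$P$ with $\mu(P)\leq\mu$ is weakly dominated by a label in~$\cL$, then the arc for this label shows the same. This proves one direction of~(ii).

For the other direction, consider a path from~$s^*$ to~$v$ in~$H_\mu$. Replace its first arc by a temporal path for the corresponding label in $\cL\cup Q$. By isotonicity, the monotone part stays at most~$\mu$ along the remaining arcs. In particular, the arrival time before each remaining arc~$r$ is at most $\mu_1\leq\tau(r)$. The result is therefore a temporal path, and its last~$d$ values are those of the path in~$H_\mu$.
\end{proof}

\begin{theorem}\label{thm:main}
Fix~$d$. On every instance of the $d$-nonexpansive SSMTSPP without an improving cycle, Algorithm~\ref{alg:main} computes all nondominated images, each with a compressed efficient path, in time polynomial in the input size and the output size.
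\end{theorem}

\begin{proof}
We show by induction that~$\cL$ contains only nondominated images. Consider an iteration. By Propositions~\ref{prop:reduction}(ii) and~\ref{prop:improving}, the values in~$H_\mu$ are bounded from below. Constant updates are isotonic and nonexpansive, so Theorem~\ref{thm:static} applies in line~7.

Let $(v,x)\in B$ with $v\neq s^*$. As in the preceding proof, its compressed path yields a temporal path~$P$ with $\mu(P)\leq\mu$ and $x(P)=x$. Here, the first arc is replaced by the empty path or by a pointer to an earlier path followed by at most one arc. By Proposition~\ref{prop:finite}, some efficient path~$P^*$ weakly dominates~$P$. Proposition~\ref{prop:reduction}(ii) and the minimality of $(v,x)$ give $x(P^*)=x$. Thus, apart from the label at~$s^*$, the set~$B$ consists of projections of nondominated images. If $(v,\mu,x)$ is added in line~8, then neither~$P$ nor~$P^*$ was weakly dominated by a label in~$\cL$. By Proposition~\ref{prop:reduction}(i), both have the image $(\mu,x)$. Hence, this image is nondominated and~$P$ is efficient.

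Every iteration that reaches line~8 adds a label. Indeed, $Q$ contains a label $(v,\mu,x')$, and~$B$ contains some $(v,x)$ with $x\leq x'$. A label in~$\cL$ that weakly dominates $(v,\mu,x)$ would also weakly dominate $(v,\mu,x')$, which is impossible. So the number of iterations, the size of each~$H_\mu$, and the size of each~$B$ are polynomial in the input and output size, and the time bound follows from Theorem~\ref{thm:static}.

When $Q=\emptyset$, induction on the number of arcs shows that every temporal path from~$s$ is weakly dominated by a label in~$\cL$. Therefore, $\cL$ contains all nondominated images.
\end{proof}

Monotone objectives have no improving cycles. Running the test of Proposition~\ref{prop:improving} for each nonexpansive objective first thus gives the following.

\begin{corollary}
Fix~$d$, and suppose that the maximum increments of the nonexpansive objectives are part of the input. Then there is an algorithm for the $d$-nonexpansive SSMTSPP that reports the existence of an improving cycle in polynomial time if there is one, and otherwise solves the instance in output-polynomial time.
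\end{corollary}

\section{Expansive Objectives}\label{sec:hardness}

The least Lipschitz constant of a function from~$\Z$ to~$\Z$ is an integer whenever it is finite. The smallest relaxation of nonexpansiveness in terms of this constant therefore allows distances to double. We show that this already rules out Theorem~\ref{thm:main}.

We use \emph{bounded one-counter reachability}. An instance is a directed graph with integer arc weights, nodes $s$ and~$t$, and a bound $b\geq1$, all in binary. A path from~$s$ is \emph{feasible} if all its prefixes have weight in $[0,b]$, and the question is whether there is a feasible $s$-$t$-path of weight~$0$. Fearnley and Jurdzi\'nski~\cite{FJ} prove that this problem is $\mathsf{PSPACE}$-complete. (The interval guards and the arbitrary target value in their formulation can be expressed by additional arcs.)

\begin{theorem}\label{thm:hard}
Consider the SSMTSPP with the earliest arrival time objective and two isotonic objectives on~$\N$ whose updates have the form $a\mapsto\max\{a+c,0\}$ or $a\mapsto2a$. Such instances have no improving cycles. Unless $\mathsf{P}=\mathsf{PSPACE}$, their nondominated images cannot be computed in output-polynomial time, even if all start and traversal times are zero and no paths have to be returned.
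\end{theorem}

\begin{proof}
There are no improving cycles because~$\N$ is well-ordered. Given an instance of bounded one-counter reachability, set all times to zero, so that the first objective can be ignored. The other two objectives start at $(0,b)$, and an arc of weight~$c$ maps $(x,y)$ to $(\max\{x+c,0\},\max\{y-c,0\})$. Let~$k$ be the least integer with $2^k>b$ and add nodes $t_0,\dots,t_k$. An arc from~$t$ to~$t_0$ maps $(x,y)$ to $(x,\max\{y-b,0\})$. For $i\in[k]$, an arc from~$t_{i-1}$ to~$t_i$ doubles both values. Finally, arcs from~$t_k$ to all other nodes change nothing.

In a yes-instance, we reach~$t$ with $(0,b)$ and then every node with $(0,0)$. Hence, the output size is linear in the number of nodes.

In a no-instance, we claim that the values $(x,y)$ of any path from~$s$ satisfy the following. If the path ends at an original node~$v$, then either $x+y>b$, or $x+y=b$ and~$x$ is the weight of a feasible $s$-$v$-path. If it ends at~$t_i$, then $x+y\geq2^i$. This follows by induction on the number of arcs. An original arc never decreases $x+y$, and it preserves the sum~$b$ only if $0\leq x+c\leq b$. At~$t$, we have $x\geq1$ or $y>b$, so the sum at~$t_0$ is at least~$1$. It doubles on the way to each next node~$t_i$, and the arcs leaving~$t_k$ pass on a sum of at least $2^k>b$. In particular, $(0,0)$ is not attained at~$t_k$.

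We can thus run an output-polynomial algorithm for as many steps as it may take on a yes-instance, and accept exactly if it stops and reports $(0,0)$ at~$t_k$. This decides a $\mathsf{PSPACE}$-complete problem in polynomial time.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For a fixed number of isotonic integer objectives, nonexpansiveness can take the place of monotonicity in the single-source multiobjective temporal shortest path problem. In the absence of improving cycles, all nondominated images can be computed in output-polynomial time, however long the efficient paths are. The structural reason is that a long efficient path can be replaced by one that repeats only a few short cycles, and these cycles run through nondominated labels of a static instance. With doubling updates, a nondominated set of linear size can instead encode the outcome of a polynomial-space computation.

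The degree of our polynomial is $O(d^2)$, and we have not tried to make the algorithm practical. It remains open whether the problem is output-polynomial when~$d$ is part of the input, and whether the images can be listed in incremental polynomial time. Our proofs also use integrality in an essential way, so exact rational discounting is not covered.

\end{document}
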